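# Sharp Thresholds for Tangles in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluck, Kiefer and Standke gave sufficient conditions for data from a Gaussian mixture to contain incomparable tangles. For neighborhood graphs of small radius, we give a condition that is necessary and sufficient, up to an arbitrarily small margin in the orders of the tangles. It applies to all mixtures of spherical Gaussians. If the means are collinear and the variances are equal, we determine the tangles and their orders: they correspond to the modes of the density. In particular, the threshold for two equally weighted Gaussians is a distance of $2\sigma$ between the means, in every dimension. The previous sufficient distance was $2.948\sigma$ in dimension one, and no necessary condition was known. All our failure probabilities are exponentially small.

## 1 Introduction

Tangles, introduced by Robertson and Seymour [19], describe a highly connected part of a graph without listing its vertices. A tangle selects one side of every cut of low order, in a consistent way. In a graph that records which data points are similar, this gives a notion of cluster that depends on no algorithm. Fluck [5] related tangles to hierarchical clustering, and Klepper et al. [8] proved recovery guarantees for tangles of a preselected family of cuts.

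Fluck, Kiefer and Standke [6] took all cuts into account. They draw $n$ points from a Gaussian mixture in $\mathbb R^d$ and join two points if their distance is at most $\delta$. The points within distance $\delta/2$ of a mean form a clique, which induces a tangle. Their main theorem [6, Theorem 16 and Corollary 20] gives conditions under which these tangles are incomparable with probability $1-O(1/n)$. Stronger conditions give $1-e^{-\Omega(n)}$. They ask for better conditions in higher dimensions, for an analysis of arbitrary means and variances, and for upper bounds. We know of no later improvement of their results.

**Our contribution.** The clique tangles have order $\Theta(n^2\delta^{2d})$, whereas a hyperplane cuts $\Theta(n^2\delta^{d+1})$ edges. We describe the tangles at the scale $n^2\delta^{d+1}$.

- Every Gaussian lying below the density, and so every marginal, induces a tangle at this scale. The order is explicit, and it is optimal for a single Gaussian (Theorem 11). This replaces the clique in the main theorem of [6].
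- For every mixture, the number of pairwise incomparable tangles is determined by the tangles of a weighted perimeter on $\mathbb R^d$ (Theorem 12).
- If $d=1$, or if the means are collinear and the variances equal, there is one tangle for each mode of the density and there are no others (Theorem 13).

The table lists the resulting bounds on the distance of the means, for equal weights and $\sigma=1$.

| Setting | Bound in [6] | This paper |
|---|---|---|
| Two Gaussians | $2.948$ for $d=1$ | $2$ for all $d$, sharp |
| The same, with exponential rate | $3.397$ for $d=1$ | $2$ for all $d$, sharp |
| Equilateral triangle | $4.1$ for $d=2$ | $3$ for all $d\ge2$ |
| Two Gaussians, fully connected graph | $4.27$ for $d=1$ | $3.6$ for all $d$ |

Our results on the neighborhood graph require $\delta\le\delta_0$, where $\delta_0$ depends on the mixture and the dimension and is not explicit. They allow $\delta$ to be fixed or to shrink as far as $(C\log n/n)^{1/d}$. The statements of non-existence, including the word "sharp", concern tangles distinguished by a cut whose order is at least $\varepsilon n^2\delta^{d+1}$ below theirs, for an arbitrary fixed $\varepsilon>0$.

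Several tools come from earlier work. The convergence of cuts to perimeters is due to García Trillos and Slepčev [7], and we follow the version of Müller and Penrose [15]. The interpolation in Lemma 9 is a discrete relative of the one in Almgren–Pitts theory [17]. Weighted votes were used to describe tangles in [4]. Lemma 5 is closely related to the Gaussian double-bubble theorem of Milman and Neeman [13], and to its version with unequal interface weights, which Qin [18] applies to three-part partitions of the sphere. We claim no priority for that inequality, and we prove it directly with the translations and dilations of Colding and Minicozzi [3]. Liehr [9] determined the Cheeger sets of a mixture of two Gaussians, which is a question about one optimal cut for a different weight.

**Outline.** Section 2 collects definitions and known facts, and Section 3 compares cuts in the data with perimeters. Section 4 treats the neighborhood graph and Section 5 the fully connected graph. Section 6 lists open questions.

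## 2 Preliminaries

### 2.1 Graphs and tangles

Let $G$ be a weighted graph on $[n]$. The *order* $\kappa(S)$ of $S\subseteq[n]$ is the total weight of the edges between $S$ and $S^c$.

**Definition 1.** A *tangle of order* $k>0$ is a family $\mathcal T$ of sets of order less than $k$ such that

- **(T.1)** if $\kappa(S)<k$, then $S\in\mathcal T$ or $S^c\in\mathcal T$;
- **(T.2)** any three members of $\mathcal T$ have a common vertex;
- **(T.3)** no member of $\mathcal T$ is a singleton.

For $0<k'\le k$, the members of order less than $k'$ form the *truncation* of $\mathcal T$ to order $k'$. Tangles $\mathcal T,\mathcal T'$ are *incomparable* if some $S\in\mathcal T$ has $S^c\in\mathcal T'$.

Call $S$ *small* if $S^c\in\mathcal T$. By (T.1) and (T.2), a set of order less than $k$ that is covered by two small sets is small. Consequently:

$$\text{If }\kappa(S),\kappa(S')<k\text{ and }S\triangle S'\text{ lies in a small set, then }S\in\mathcal T\iff S'\in\mathcal T.\tag{1}$$

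### 2.2 Probability theory

A sum $Y$ of independent indicators with mean $\mu$ satisfies Bernstein's bound $\Pr(|Y-\mu|>t)\le2\exp(-t^2/(2\mu+2t/3))$ and Chernoff's bound $\Pr(Y\ge t)\le(e\mu/t)^t$ for $t>\mu$. Suppose a function of $n$ independent variables changes by at most $b$ when one variable changes. By McDiarmid's inequality [11], it deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(nb^2))$.

Let $\Phi$ be the standard normal distribution function. For standard normal variables $Y_1,Y_2$ that are jointly Gaussian with correlation $\varrho\in(0,1)$, Owen's formula [16] reads

$$B_\varrho(h):=\Pr(Y_1\le h<Y_2)=\frac1\pi\int_0^{\frac12\arccos\varrho}\exp\Big(-\frac{h^2}{2\cos^2\theta}\Big)\,d\theta.\tag{2}$$

We use Borell's theorem [2] in its form for functions (see [14]). If $Y,Y'$ are $\varrho$-correlated standard Gaussian vectors and $u\colon\mathbb R^d\to[0,1]$ has $\mathbb E\,u(Y)=\Phi(h)$, then $\mathbb E\,u(Y)(1-u(Y'))\ge B_\varrho(h)$.

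### 2.3 Perimeters

We identify Borel sets that differ by a null set. Convergence of sets means convergence of their indicators in $L^1_{\rm loc}$. A set $X$ of locally finite perimeter has a reduced boundary $\partial^*X$ with unit normal $\omega$. For a smooth weight $\rho>0$, put $P_\rho(X)=\int_{\partial^*X}\rho\,d\mathcal H^{d-1}$. For all other sets, put $P_\rho(X)=\infty$. We use the following standard facts [10].

- $P_\rho$ is lower semicontinuous, and $\{X:P_\rho(X)\le k\}$ is compact.
- For smooth $u$, the coarea formula $\int|\nabla u|\rho=\int P_\rho(\{u>t\})\,dt$ holds.
- If $v\cdot\omega=0$ almost everywhere on $\partial^*X$, then $X$ is invariant under translation along $v$. If $x\cdot\omega=0$ almost everywhere, then $X$ is a cone.
- For a smooth compactly supported vector field $\xi$, the function $t\mapsto P_\rho((\mathrm{id}+t\xi)X)$ is smooth near $0$. Its first two derivatives at $0$ are

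$$\int_{\partial^*X}\big(\rho\operatorname{div}^\top\xi+\xi\cdot\nabla\rho\big)\quad\text{and}\quad\int_{\partial^*X}\big(\rho J+2(\xi\cdot\nabla\rho)\operatorname{div}^\top\xi+D^2\rho(\xi,\xi)\big).\tag{3}$$

Here $\top$ marks tangential parts, and $J$ is a quadratic form in $D\xi$ with bounded coefficients. To cut off vector fields we use $\chi_R(x)=\chi(|x|/R)$, where $\chi$ is smooth, non-increasing, compactly supported and equal to $1$ near $0$.

Let $\gamma$ denote both the standard Gaussian measure and its density, and let $p_0=(2\pi)^{-1/2}$. By the Gaussian isoperimetric inequality [1, 20], $\gamma(X)=\frac12$ implies $P_\gamma(X)\ge p_0$.

## 3 The data model

We use the model of [6]. A *mixture* consists of spherical Gaussian densities $f_1,\dots,f_m$ on $\mathbb R^d$ with means $\mu_a$ and standard deviations $\sigma_a$, and of positive rational weights $r_a$ with sum $1$. The data $D=(x_1,\dots,x_n)$ are independent, and exactly $r_an$ of them have density $f_a$. We only consider $n$ for which these numbers are integers.

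Let $f=\sum_a r_af_a$, let $\nu$ be the measure with density $f$, and let $V_A=\{i:x_i\in A\}$. The *$\delta$-neighborhood graph* has edge weights $w_\delta(x_i,x_j)$, where $w_\delta(x,y)=\mathbf 1[|x-y|\le\delta]$. Until Section 5, $G$ is this graph, and

$$\rho=f^2,\qquad P=P_\rho,\qquad c_d=\tfrac12\int_{|z|\le1}|z_1|\,dz,\qquad N=c_dn^2\delta^{d+1},\qquad\tilde\kappa=\kappa/N.$$

Two tangles of orders $kN$ and $k'N$ are *$\varepsilon$-incomparable* if they choose different sides of a cut $S$ with $\tilde\kappa(S)\le\min(k,k')-\varepsilon$.

A statement holds *with high probability (w.h.p.)* if there are $\delta_0,c_0,C_0>0$ such that, for all $\delta\le\delta_0$ and all $n$, it fails with probability at most

$$C_0\,\delta^{-d}\exp(-c_0n\delta^d).\tag{4}$$

The constants may depend on the mixture and on the fixed parameters of the statement. For fixed $\delta$, the bound is $e^{-\Omega(n)}$. It also tends to $0$ if $n\delta^d\ge C\log n$ with $C$ large.

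Let $0<\eta\le1$, and call the half-open cubes of the grid $\eta\delta\mathbb Z^d$ *cells*. The pair $(D,\delta)$ is *$\eta$-regular* if $\delta\le\eta$, the data points are distinct, and every cell $Q$ satisfies $\big||V_Q|-n\nu(Q)\big|\le\eta n\operatorname{vol}(Q)$.

**Lemma 2.** *For fixed $\eta$, the pair $(D,\delta)$ is $\eta$-regular w.h.p.*

*Proof.* Let $t=\eta n(\eta\delta)^d$ and $\mu_Q=n\nu(Q)\le t\|f\|_\infty/\eta$. By choosing $C_0$ large, we may assume $t\ge1$. At most $e^2n/t$ cells have $\mu_Q\ge t/e^2$. By Bernstein's bound, each of them violates the condition with probability $2e^{-\Omega(t)}$. Any other cell can only violate it if $|V_Q|>t$, which has probability at most $(e\mu_Q/t)^t\le e^{2-t}\mu_Q/t$. These probabilities sum to at most $e^{2-t}n/t$. Since $n/t=O(\delta^{-d})$, the claim follows. ∎

A *regular sequence* is a sequence of $\eta$-regular pairs with $\eta\to0$. By Lemma 2, *a statement holds w.h.p. unless there is a regular sequence of counterexamples*. We suppress the sequence index and pass to subsequences freely.

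Along a regular sequence, $n\delta^d\to\infty$, because some cell is non-empty. Every ball of radius $\delta$ contains $O(n\delta^d)$ points, uniformly. So all degrees are $O(n\delta^d)=o(N)$.

Let $\mathcal M$ be the space of measures on $\mathbb R^d$ of mass at most $1$, with a metric for weak convergence. For $S\subseteq[n]$, let $\nu_S\in\mathcal M$ put mass $1/n$ on each $x_i$ with $i\in S$. Along a regular sequence, $\nu_{[n]}\to\nu$. We write $S\to X$ if $\nu_S\to\nu|_X$.

This convergence respects complements. It also respects intersections: if $S\to X$ and $S'\to X'$, then every limit of $\nu_{S\cap S'}$ has a non-negative $\nu$-density between $\mathbf 1_X+\mathbf 1_{X'}-1$ and $\min(\mathbf 1_X,\mathbf 1_{X'})$. In particular, two sequences with the same limit satisfy $|S\triangle S'|=o(n)$.

The next lemma adapts [7, 15] to unbounded support and to triples of sets.

**Lemma 3.** *The following hold along a regular sequence.*

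1. *If $\tilde\kappa(S)$ is bounded, then a subsequence of the sets $S$ converges to some $X$. If $S\to X$, then $P(X)\le\liminf\tilde\kappa(S)$.*
2. *If $P(X_i)<\infty$ for $i=1,2,3$, then there are $S_i\to X_i$ with $\tilde\kappa(S_i)\to P(X_i)$. If $X_1\cap X_2\cap X_3$ is null, we can achieve $S_1\cap S_2\cap S_3=\emptyset$.*

*Proof.* For Part 1, we may assume that $\tilde\kappa(S)$ is bounded. Let $u=|S\cap V_Q|/|V_Q|$ on each non-empty cell $Q$, and $u=0$ elsewhere. Put $\delta'=(1-2\sqrt d\eta)\delta$. If $|x-y|\le\delta'$, then all data points in the cell of $x$ are adjacent to all others in the cell of $y$. Cells in a fixed ball contain $(1+o(1))n\nu(Q)$ points. Hence, for each fixed ball $\Omega$,

$$\tilde\kappa(S)\ge\frac{1-o(1)}{2c_d}\int_{|z|\le1}\int_\Omega\frac{U(x,x+\delta'z)}{\delta'}\,\rho(x)\,dx\,dz,\tag{5}$$

where $U(x,y)=u(x)(1-u(y))+u(y)(1-u(x))$. Note that $U(x,y)$ is at least $|u(x)-u(y)|$ and at least $\min(u(x),1-u(x))$.

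Let $\psi$ be a standard mollifier of radius $\delta'$. Since $\int\nabla\psi=0$, inequality (5) gives $\int_\Omega|\nabla(u*\psi)|=O(1)$. It also shows that $\int_\Omega|u*\psi-u|$ and $\int_\Omega\min(u,1-u)$ are $O(\delta)$. By Rellich's theorem, a subsequence of $u$ converges in $L^1_{\rm loc}$ to the indicator of a set $X$ of locally finite perimeter. Then $S\to X$.

For a test function $\varphi$ on $\Omega$ with $|\varphi|\le\rho$, we have

$$\int\varphi(x)\,\frac{u(x+\delta'z)-u(x)}{\delta'}\,dx\to-\int_Xz\cdot\nabla\varphi.$$

So the inner integral in (5) has lower limit at least $\int_{\Omega\cap\partial^*X}|z\cdot\omega|\rho$. Apply Fatou's lemma in $z$ and let $\Omega$ grow. This proves Part 1.

For Part 2, first let $Y$ be bounded with smooth boundary. We bound $\kappa(V_Y)$ by counting pairs of cells that contain some $x\in Y$ and $y\notin Y$ with $|x-y|\le\delta$. The cells have diameter $o(\delta)$. Normal coordinates around $\partial Y$ therefore give

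$$\kappa(V_Y)\le n^2\delta^{d+1}\Big(\int_{\partial Y}\rho\int_{|z|\le1}(z\cdot\omega)_+\,dz\,d\mathcal H^{d-1}+o(1)\Big)=(P(Y)+o(1))N.$$

Also $V_Y\to Y$. By Part 1 and a diagonal argument, it suffices to approximate each $X_i$, together with its perimeter, by bounded smooth sets with the required intersection property.

For balls $\Omega$ growing to $\mathbb R^d$ we have $P(X_i\cap\Omega)\le P(X_i)+o(1)$, so we may assume that $X_i$ is bounded. Mollify the three indicators with a common kernel whose radius tends to $0$, obtaining $u_1,u_2,u_3$. Then $\int_0^1P(\{u_i>t\})\,dt\to P(X_i)$, and $\{u_i>t\}\to X_i$ for each $t\in(0,1)$. By lower semicontinuity, Fatou's lemma and Sard's theorem, there are regular values $t_i\in(\frac34,\frac78)$ with $P(\{u_i>t_i\})\le P(X_i)+o(1)$. If $X_1\cap X_2\cap X_3$ is null, then $u_1+u_2+u_3\le2$, so these three level sets have no common point. ∎

## 4 Results for the neighborhood graph

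We first define tangles of the perimeter $P$ and find them for Gaussian mixtures. We then show that they govern the tangles of $G$.

### 4.1 Limit tangles

**Definition 4.** A *limit tangle of order* $k\in(0,\infty]$ is a family $\mathcal U$ of Borel sets $X$ with $P(X)<k$ such that

- **(L.1)** if $P(X)<k$, then $X\in\mathcal U$ or $X^c\in\mathcal U$;
- **(L.2)** any three members of $\mathcal U$ intersect in a set of positive measure;
- **(L.3)** for each $k'<k$, the family $\{X\in\mathcal U:P(X)\le k'\}$ is closed.

Truncations and incomparability are defined as for tangles. Applying (L.3) also to complements shows that membership in $\mathcal U$ is locally constant on $\{X:P(X)\le k'\}$. The half-spaces $H_t=\{x:x\cdot e_1\le t\}$ form a continuous path from $\emptyset$ to $\mathbb R^d$ with bounded perimeter. Hence every limit tangle has finite order.

To verify (L.2), we need the following inequality.

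**Lemma 5.** *If $A_1,A_2,A_3$ cover $\mathbb R^d$ and $\gamma(A_i)\le\frac12$ for all $i$, then $P_\gamma(A_i)\ge p_0$ for some $i$.*

*Proof.* Suppose there is a counterexample. By compactness and lower semicontinuity, some counterexample minimizes

$$F=\sum_{i=1}^3\frac1{p_0-P_\gamma(A_i)}.$$

The isoperimetric inequality gives $\gamma(A_i)<\frac12$. So for compactly supported $\xi$ and small $t$, the sets $(\mathrm{id}+t\xi)A_i$ are again a counterexample. Put

$$\alpha_i=(p_0-P_\gamma(A_i))^{-2},\qquad\langle g\rangle=\sum_i\alpha_i\int_{\partial^*A_i}g\,\gamma\,d\mathcal H^{d-1},\qquad L\xi=\operatorname{div}^\top\xi-x\cdot\xi.$$

*First variation.* By minimality and (3), $\langle L\xi\rangle=0$. The field $\chi_R|x|^{2j}x$ gives $\langle|x|^{2j+2}\rangle\le(d-1+2j)\langle|x|^{2j}\rangle$. Thus all moments are finite, and $\langle L\xi\rangle=0$ extends to polynomial fields.

Apply this to a constant field $v$ and to $(v\cdot x)x-|x|^2v$. We get $\langle v\cdot x\rangle=0$ and $\langle(d-1)v\cdot x-v\cdot x^\top\rangle=0$. Therefore

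$$\langle(v\cdot\omega)(x\cdot\omega)\rangle=0.\tag{6}$$

*Second variation.* Let $\mathcal Q(\xi)$ be the sum of the second variations of the three perimeters, weighted by the $\alpha_i$. Their first variations satisfy one linear relation, so all three vanish on a subspace of codimension at most $2$. On this subspace, $\mathcal Q$ is the second derivative of $F$ and hence non-negative. So $\mathcal Q$ is not negative definite on any three-dimensional space of compactly supported fields. The same holds for affine fields, since $\mathcal Q(\chi_R\xi)\to\mathcal Q(\xi)$ by (3) and the moment bounds.

Let $\xi=v+\theta x$ and $g=L\xi=(d-1)\theta-x\cdot\xi$. The map $\mathrm{id}+t\xi$ multiplies the Gaussian area element by $(1+\theta t)^{d-1}\exp(-t\,x\cdot\xi-t^2|\xi|^2/2)$. Hence

$$\mathcal Q(\xi)=\langle g^2-(d-1)\theta^2-|\xi|^2\rangle.$$

From $\langle L(g\xi)\rangle=0$ we get $\langle g^2\rangle=\langle(\xi+\theta x)\cdot\xi^\top\rangle$. From $\langle g\rangle=0$ we get $\langle(d-1)\theta^2\rangle=\langle\theta x\cdot\xi\rangle$. Together with (6), this yields

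$$\mathcal Q(\xi)=-\big\langle((\xi+\theta x)\cdot\omega)(\xi\cdot\omega)\big\rangle=-\langle(v\cdot\omega)^2\rangle-2\theta^2\langle(x\cdot\omega)^2\rangle.$$

*The shape of the sets.* Let $W$ be the smallest linear subspace that contains almost all normals of the three sets. By the last formula, $\dim W\le2$, and if $\dim W=2$, then $x\cdot\omega=0$ almost everywhere. Fix $i$ with $\frac13\le\gamma(A_i)<\frac12$. This set has non-trivial boundary, so $\dim W\ge1$.

If $\dim W=2$, then $A_i$ is the product of $W^\perp$ and a finite union of planar sectors. Its boundary contains two half-hyperplanes bounded by $W^\perp$, each of Gaussian area $p_0/2$. This contradicts $P_\gamma(A_i)<p_0$.

If $W$ is spanned by a unit vector $e$, the field $(x\cdot e)e$ gives $\langle(x\cdot e)^2\rangle=0$. Then $A_i$ is a half-space through the origin, which is again a contradiction. ∎

A *minorant* is a triple $\beta=(z,s,h)$ with $s,h>0$ and $f(x)\ge h\exp(-|x-z|^2/(2s^2))$ for all $x$. Let $\gamma_\beta$ be the spherical Gaussian with mean $z$ and variance $s^2/2$, and put

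$$\tau(\beta)=h^2(\pi s^2)^{(d-1)/2}.$$

**Example 6.** Each marginal gives the minorant $\beta_a=(\mu_a,\sigma_a,r_a(2\pi\sigma_a^2)^{-d/2})$. If all $\sigma_a$ equal $\sigma$, then $\log f+|x|^2/(2\sigma^2)$ is convex. In that case, every critical point $z$ of $f$ gives the minorant $(z,\sigma,f(z))$.

**Lemma 7.** *For every minorant $\beta$, the family $\mathcal U_\beta=\{X:P(X)<\tau(\beta),\ \gamma_\beta(X)>\frac12\}$ is a limit tangle of order $\tau(\beta)$.*

*Proof.* Let $X'=\sqrt2(X-z)/s$. Then $\gamma(X')=\gamma_\beta(X)$, and the bound $\rho\ge h^2e^{-|x-z|^2/s^2}$ gives $P(X)\ge\tau(\beta)P_\gamma(X')/p_0$. So $P(X)<\tau(\beta)$ implies $\gamma_\beta(X)\ne\frac12$. This gives (L.1) and, with lower semicontinuity, (L.3). For (L.2), apply Lemma 5 to the complements of the three sets. ∎

Call the mixture *aligned* if $d=1$, or if all $\sigma_a$ equal $\sigma$ and the means lie on a line. We take this line to be $\mathbb Re_1$. Then

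$$K(t):=P(H_t)=(\pi\sigma^2)^{(d-1)/2}f(te_1)^2,$$

where the first factor is $1$ for $d=1$. The function $K$ is analytic and has no critical points outside the convex hull of the means, so it has only finitely many. Let $t_1<\dots<t_q$ be its local maxima. The points $t_ae_1$ are the modes of $f$.

**Lemma 8.** *An aligned mixture has pairwise incomparable limit tangles $\mathcal U_1,\dots,\mathcal U_q$ of orders $K(t_1),\dots,K(t_q)$. Every limit tangle is a truncation of one of them.*

*Proof.* For $d\ge2$, let $\mathcal U_a$ be the limit tangle of the minorant $(t_ae_1,\sigma,f(t_ae_1))$. Its order is $K(t_a)$. For $d=1$, the sets with $P(X)\le k'<K(t_a)$ have no boundary point in a neighborhood of $t_a$ that depends only on $k'$. So the sets with $P(X)<K(t_a)$ that contain a neighborhood of $t_a$ form a limit tangle $\mathcal U_a$.

In both cases, if $K(t)<K(t_a)$, then $H_t\in\mathcal U_a$ exactly when $t>t_a$. The half-space at a minimum of $K$ between $t_a$ and $t_b$ thus distinguishes $\mathcal U_a$ from $\mathcal U_b$.

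Let $\mathcal U$ be any limit tangle, of order $k$. Whether $H_t\in\mathcal U$ is constant on each of the finitely many intervals of $\{K<k\}$. It is false for $t$ near $-\infty$ and true near $+\infty$. So there is a component $I$ of $\{K\ge k\}$ such that $H_s^c,H_t\in\mathcal U$ for all $s<\min I$ and $t>\max I$ close enough to $I$. This component contains some $t_a$. The truncation $\mathcal U'$ of $\mathcal U_a$ to order $k$ contains the same half-spaces.

Suppose $\mathcal U\ne\mathcal U'$. By (L.3) and compactness, there is a set $X$ of least perimeter with $X\in\mathcal U$ and $X^c\in\mathcal U'$. Small deformations of $X$ retain both properties. Hence the first variation of $P$ at $X$ vanishes and the second is non-negative.

We now test with translations, as in [12]. Let $d\ge2$, scale to $\sigma=1$, and let $e\perp e_1$ be a unit vector. Write $\langle g\rangle=\int_{\partial^*X}g\rho$, and note that $e\cdot\nabla\rho=-2(x\cdot e)\rho$. As $R\to\infty$, the first variation along $\chi_R(x\cdot e)e$ gives

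$$\langle2(x\cdot e)^2\rangle=\langle1-(\omega\cdot e)^2\rangle<\infty.$$

The second variation along $\chi_Re$ then gives

$$0\le\langle4(x\cdot e)^2-2\rangle=-2\langle(\omega\cdot e)^2\rangle.$$

Therefore $X=Y\times\mathbb R^{d-1}$, where $Y\subseteq\mathbb R$ has locally finite boundary. For $d=1$ this holds trivially.

Since $\sum_{t\in\partial Y}K(t)=P(X)<k$, the boundary of $Y$ avoids a neighborhood of $I$. For $s,t$ as above and close enough to $I$, one of $X$ and $X^c$ is then disjoint from $H_s^c\cap H_t$. This contradicts (L.2) for $\mathcal U$ or $\mathcal U'$. ∎

### 4.2 Probability bounds

Definition 1 contains no continuity axiom. The key step is that tangles of order $\Omega(N)$ satisfy one anyway.

**Lemma 9.** *Fix $k>0$. Along a regular sequence, let $\mathcal T$ be tangles of order at least $kN$. Suppose that $|S\triangle S'|=o(n)$ and $\limsup\max(\tilde\kappa(S),\tilde\kappa(S'))<k$. Then eventually $S\in\mathcal T$ if and only if $S'\in\mathcal T$.*

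*Proof.* All degrees are $o(N)$, so eventually all singletons are small.

*Case $d\ge2$.* Let $A$ be an axis-parallel box with sides at most $s$, where $s\ge\delta$. The $\delta$-neighborhood of its boundary is covered by $O((s/\delta)^{d-1})$ balls of radius $\delta$. Hence $\tilde\kappa(V_A)=O(s^{d-1})$, uniformly in $A$. Fix $s$ so that this bound is below $k$. A box with at least two data points splits into two boxes with fewer points. By induction, $V_A$ is small for every such box.

Let $Z=S\triangle S'$. It spans at most $|Z|\cdot O(n\delta^d)$ edges. A uniformly shifted grid of side $s$ separates the ends of a given edge with probability at most $d\delta/s$. So some shift splits $Z$ into parts $Z_1,\dots,Z_p$, each contained in a small set, such that only $b=O(|Z|n\delta^{d+1})=o(N)$ edges join different parts.

Put $\Delta_i=\kappa(S\triangle Z_i)-\kappa(S)$, and number the parts so that $\Delta_1\le\dots\le\Delta_p$. Let $S_j=S\triangle(Z_1\cup\dots\cup Z_j)$, so that $S_0=S$ and $S_p=S'$. The changes add up except on edges between different parts, so

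$$\big|\kappa(S_j)-\kappa(S)-(\Delta_1+\dots+\Delta_j)\big|\le2b.$$

The partial sums are convex in $j$, so they are largest at $j=0$ or $j=p$. Hence $\kappa(S_j)\le\max(\kappa(S),\kappa(S'))+4b<kN$ for all $j$. Now apply (1) to each pair $S_{j-1},S_j$.

*Case $d=1$.* Here $N=n^2\delta^2/2$. Choose a regular value $k_1<k$ of $\rho$ above the upper limit in the hypothesis. Uniformly in $t\in\mathbb R$, a subinterval of $[t-2\delta,t+2\delta]$ of length $\ell$ contains $nf(t)\ell+o(n\delta)$ points. Hence $\tilde\kappa(V_{H_t})=\rho(t)+o(1)$ uniformly.

By (1), whether $V_{H_t}\in\mathcal T$ is constant on every interval on which $\rho\le k_1$. So one of the finitely many components $I=[a,b]$ of $\{\rho\ge k_1\}$ has both $V_{(-\infty,a]}$ and $V_{(b,\infty)}$ small. We have $a<b$, and we may assume that $I$ is the same along the sequence.

Starting from $S$, move single vertices across the cut as long as this lowers the order. Let $S^*$ be the result. By (1), $S\in\mathcal T$ if and only if $S^*\in\mathcal T$. Every vertex has at least half of its neighbors on its own side of $S^*$.

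Suppose that $S^*$ splits $V_I$. Then two consecutive data points $x,x'\in I$ lie on different sides, and $|x-x'|=o(\delta)$. Put $M=n\delta f(x)$. Each side has at least $(1-o(1))M$ points in $[x-\delta,x+\delta]$. This window contains only $(\frac12+o(1))M^2$ non-adjacent pairs. So $\kappa(S^*)\ge(\frac12-o(1))M^2\ge(k_1-o(1))N$, which is impossible. Thus $S^*$ either contains $V_I$ and lies in $\mathcal T$, or avoids $V_I$ and is small.

A set $X$ with $P(X)<k_1$ has no boundary point in $I$. By Lemma 3, every set on the way from $S$ to $S^*$ therefore contains a fraction $o(1)$ or $1-o(1)$ of $V_I$, uniformly. One move cannot switch between these alternatives. So $S\in\mathcal T$ exactly when $S$ contains a fraction $1-o(1)$ of $V_I$. The same holds for $S'$, and $|V_I|=\Theta(n)$, so the claim follows. ∎

Let $\mathcal U$ be a limit tangle of order greater than $k>0$. Choose a continuous $\Psi\colon\mathcal M\to\mathbb R$ with $\Psi(\nu|_X)>\Psi(\nu|_{X^c})$ for all $X\in\mathcal U$ with $P(X)\le k$. One such function is minus the distance to the compact set of these measures $\nu|_X$. Define

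$$\mathcal T(\mathcal U,k)=\{S\subseteq[n]:\tilde\kappa(S)<k,\ \Psi(\nu_S)>\Psi(\nu_{S^c})\}.$$

**Lemma 10.** *The following hold along a regular sequence.*

1. *Eventually $\mathcal T(\mathcal U,k)$ is a tangle of order $kN$. If $S\to X$ and $\tilde\kappa(S)<k$, then eventually $S\in\mathcal T(\mathcal U,k)$ if and only if $X\in\mathcal U$.*
2. *Let $\mathcal T$ be tangles whose orders divided by $N$ tend to $k\in(0,\infty]$. Along a subsequence, there is a limit tangle $\mathcal U$ of order $k$ with this property: if $S\to X$ and $\limsup\tilde\kappa(S)<k$, then eventually $S\in\mathcal T$ if and only if $X\in\mathcal U$.*

*Proof.* In Part 1, the second claim follows from $P(X)\le k$ and the continuity of $\Psi$. Suppose that a tangle axiom fails infinitely often. By Lemma 3, we may assume that the offending sets converge. A failure of (T.1) or (T.2) then contradicts (L.1) or (L.2). A failure of (T.3) gives $\emptyset\in\mathcal U$, which contradicts (L.2).

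For Part 2, consider the sets $\{(\nu_S,\tilde\kappa(S)):S\in\mathcal T\}$ in the separable metric space $\mathcal M\times\mathbb R$. By a diagonal argument over a countable base, we may pass to a subsequence along which each of their cluster points is a limit along the whole subsequence. Let $\Lambda$ be the closed set of these points, and put

$$\mathcal U=\{X:(\nu|_X,t)\in\Lambda\text{ for some }t<k\}.$$

By Lemma 3, all members have $P(X)<k$.

Let $S\to X$ with $\limsup\tilde\kappa(S)<k$. If $S\in\mathcal T$ infinitely often, then $X\in\mathcal U$ by definition. Conversely, if $X\in\mathcal U$, there are $S'\in\mathcal T$ with $S'\to X$ and $\lim\tilde\kappa(S')<k$. Lemma 9 then shows that eventually $S\in\mathcal T$. This is the stated property.

Applied to the sequences from Part 2 of Lemma 3, this property turns (T.1) and (T.2) into (L.1) and (L.2). It also shows that $(\nu|_X,P(X))\in\Lambda$ for every $X\in\mathcal U$. Since $\Lambda$ is closed, (L.3) follows. ∎

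For a minorant $\beta$, let $v_\beta$ be the density of $\gamma_\beta$ divided by $f$. This function is bounded and continuous. We let the data points vote with these weights:

$$\mathcal T_\beta(k)=\Big\{S\subseteq[n]:\ \kappa(S)<kN,\ \sum_{i\in S}v_\beta(x_i)>\sum_{i\notin S}v_\beta(x_i)\Big\}.$$

**Theorem 11.** *Let $\beta$ be a minorant of any mixture, and let $0<k<\tau(\beta)$.*

1. *W.h.p., $\mathcal T_\beta(k)$ is a tangle of order $kN$.*
2. *Fix a sufficiently small $\delta$. Let $A$ be a Borel set with*
$$\gamma_\beta(A)>\tfrac12\quad\text{and}\quad\int_A\int_{A^c}w_\delta(x,y)f(x)f(y)\,dy\,dx<k\,c_d\,\delta^{d+1}.$$
*With probability $1-e^{-\Omega(n)}$, the family $\mathcal T_\beta(k)$ is a tangle and contains $V_A$.*
3. *Let $\beta'$ be another minorant with $k<\tau(\beta')$. Suppose that $\gamma_\beta(X)>\frac12>\gamma_{\beta'}(X)$ and $0<\varepsilon<k-P(X)$. Then w.h.p. $\mathcal T_\beta(k)$ and $\mathcal T_{\beta'}(k)$ are $\varepsilon$-incomparable tangles.*

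*Proof.* If $\Psi$ is integration of $v_\beta$, then $\mathcal T_\beta(k)=\mathcal T(\mathcal U_\beta,k)$. So Part 1 follows from Lemmas 7 and 10. For Part 3, take $S\to X$ with $\tilde\kappa(S)\to P(X)$. By Lemma 10, eventually $S\in\mathcal T_\beta(k)$ and $S^c\in\mathcal T_{\beta'}(k)$.

In Part 2, the mean of $\kappa(V_A)$ is at most $n^2$ times the double integral, and one data point changes $\kappa(V_A)$ by at most $n$. The difference of the votes for $V_A$ and its complement has mean $(2\gamma_\beta(A)-1)n$, and one point changes it by at most $2\|v_\beta\|_\infty$. McDiarmid's inequality and Part 1 complete the proof. ∎

Next we give the exact criterion.

**Theorem 12.** *Consider any mixture, and let $p\ge2$.*

1. *If there are $p$ pairwise incomparable limit tangles, then for some $\varepsilon>0$, w.h.p. $G$ has $p$ pairwise $\varepsilon$-incomparable tangles.*
2. *Otherwise, for every $\varepsilon>0$, w.h.p. $G$ does not have $p$ pairwise $\varepsilon$-incomparable tangles.*

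*Proof.* For Part 1, let the limit tangles $\mathcal U_a$ have orders $k_a$ and be distinguished by sets $X_{ab}$. Choose $\varepsilon$ with $P(X_{ab})<\min(k_a,k_b)-2\varepsilon$ for all $a\ne b$. Along a regular sequence, take $S_{ab}\to X_{ab}$ with $\tilde\kappa(S_{ab})\to P(X_{ab})$. By Lemma 10, these sets eventually show that the tangles $\mathcal T(\mathcal U_a,k_a-\varepsilon)$ are pairwise $\varepsilon$-incomparable.

For Part 2, take a regular sequence of counterexamples. We may assume that the $p$ orders divided by $N$ converge to limits $k_a\in[\varepsilon,\infty]$. Lemma 10 yields limit tangles of orders $k_a$, so the $k_a$ are finite. The distinguishing sets satisfy $\limsup\tilde\kappa(S_{ab})\le\min(k_a,k_b)-\varepsilon$. By Lemma 3, they converge along a subsequence. By Lemma 10, their limits distinguish the limit tangles, a contradiction. ∎

For aligned mixtures, we obtain a full classification.

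**Theorem 13.** *Let the mixture be aligned, with modes $t_1e_1,\dots,t_qe_1$. For every sufficiently small $\varepsilon>0$, the following hold w.h.p.*

1. *$G$ has pairwise $\varepsilon$-incomparable tangles $\mathcal T_1,\dots,\mathcal T_q$, where $\mathcal T_a$ has order $(K(t_a)-\varepsilon)N$.*
2. *If $\mathcal T$ is any tangle of order $kN$ with $k>2\varepsilon$, then its truncation to order $(k-2\varepsilon)N$ is a truncation of some $\mathcal T_a$.*
3. *$G$ does not have $q+1$ pairwise $\varepsilon$-incomparable tangles.*

*In particular, the largest order of a tangle in $G$ is within $\varepsilon N$ of $N\max K$.*

*Proof.* Let $\mathcal T_a=\mathcal T(\mathcal U_a,K(t_a)-\varepsilon)$, with $\mathcal U_a$ from Lemma 8. Part 1 follows as in the proof of Theorem 12. Part 3 follows from that theorem and Lemma 8.

For Part 2, take a regular sequence of counterexamples along which $k$ converges in $[2\varepsilon,\infty]$. The limit tangle $\mathcal U$ from Lemma 10 is a truncation of some $\mathcal U_a$. So $\lim k\le K(t_a)$, and eventually $k-2\varepsilon<K(t_a)-\varepsilon$. Since the claim fails, there are sets $S\in\mathcal T\setminus\mathcal T_a$ with $\tilde\kappa(S)<k-2\varepsilon$. Along a subsequence, $S\to X$. Part 2 of Lemma 10 gives $X\in\mathcal U\subseteq\mathcal U_a$. Part 1 of that lemma then gives $S\in\mathcal T_a$ eventually, a contradiction. ∎

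For a single Gaussian, $\max K=\tau(\beta_1)$. So the constant $\tau(\beta)$ in Theorem 11 cannot be increased.

### 4.3 Explicit thresholds

**Corollary 14.** *Consider two Gaussians in any dimension, with common standard deviation $\sigma$ and with means at distance $\lambda$. Put $\alpha=\lambda/(2\sigma)$. If*

$$\alpha>1\quad\text{and}\quad\tfrac12\Big|\ln\frac{r_2}{r_1}\Big|<\alpha\sqrt{\alpha^2-1}-\operatorname{arcosh}\alpha,$$

*then for some $\varepsilon>0$, w.h.p. $G$ has two $\varepsilon$-incomparable tangles. Otherwise, for every $\varepsilon>0$, w.h.p. it has no such pair. For equal weights, the condition is $\lambda>2\sigma$.*

*Proof.* This is the classical condition for two modes. Scale to $\sigma=1$, put the means at $\pm\alpha e_1$, and let $b=\frac12\ln(r_2/r_1)$. Then $f(te_1)$ is proportional to $e^{-t^2/2}\cosh(\alpha t+b)$. With $y=\alpha t+b$, its derivative has the sign of $b-y+\alpha^2\tanh y$. This changes sign three times exactly when $|b|<\max_{y\ge0}(\alpha^2\tanh y-y)$, and once otherwise. The maximum is $0$ for $\alpha\le1$ and is attained at $\cosh y=\alpha$ for $\alpha>1$. Now apply Theorem 13. ∎

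For means in arbitrary position, we get a sufficient condition that does not involve the dimension.

**Corollary 15.** *Let all $\sigma_a=1$, and put $\lambda_{ab}=|\mu_a-\mu_b|$. Suppose that*

$$\sum_{b\ne a}r_b\max(1,\lambda_{ab})\,e^{-\lambda_{ab}^2/4}\le\frac{r_a}6\qquad\text{for all }a.$$

*Then w.h.p. $G$ has $m$ pairwise incomparable tangles, one for each marginal.*

*Proof.* By Theorem 12, it suffices to distinguish $\mathcal U_{\beta_a}$ from $\mathcal U_{\beta_b}$ when $a\ne b$ and $r_a\le r_b$. We have $\tau(\beta_a)=r_a^2(4\pi)^{-d/2}/\sqrt\pi$ and $\int f_af_b=(4\pi)^{-d/2}e^{-\lambda_{ab}^2/4}$. For $u=r_af_a/f$, this gives

$$\int|\nabla u|\rho\le\sum_{j\ne a}r_ar_j\lambda_{aj}\int f_af_j\le\frac{\sqrt\pi}6\,\tau(\beta_a).$$

By the coarea formula, some $X=\{u>t\}$ with $\frac13<t<\frac23$ has $P(X)<\tau(\beta_a)\le\tau(\beta_b)$.

The density of $\gamma_{\beta_a}$ is $f_a^2/\int f_a^2$. Under this measure, $(1-u)/u$ has mean at most $\frac16$, and it is at least $\frac12$ on $X^c$. Under $\gamma_{\beta_b}$, the ratio $r_af_a/(r_bf_b)$ has mean $(r_a/r_b)e^{-\lambda_{ab}^2/4}\le\frac16$, and it is at least $\frac12$ on $X$. Markov's inequality gives $\gamma_{\beta_a}(X)\ge\frac23$ and $\gamma_{\beta_b}(X)\le\frac13$. ∎

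For $m$ equal weights, a minimum distance of $(2+o(1))\sqrt{\ln m}$ therefore suffices.

**Example 16.** Take three marginals with equal weights and $\sigma=1$, whose means form an equilateral triangle of side $\lambda$ in $\mathbb R^d$, $d\ge2$. Let $X$ be the Voronoi cell of $\mu_a$, and let $R=\lambda/\sqrt3$. In the plane of the triangle, $X$ is bounded by two rays. At distance $s$ along either ray,

$$f=\tfrac13(2\pi)^{-d/2}e^{-(s^2+R^2)/2}\big(2e^{sR/2}+e^{-sR}\big).$$

Squaring and integrating gives

$$\frac{P(X)}{\tau(\beta_a)}\le8e^{-\lambda^2/4}+8e^{-5\lambda^2/16}\,\Phi\big(-\lambda/\sqrt{24}\big)+2\Phi\big(-\lambda\sqrt{2/3}\big).$$

For $\lambda\ge3$, the right side is at most $0.844+0.131+0.015<1$. Moreover, $\gamma_{\beta_a}(X)\ge1-2\Phi(-\lambda/\sqrt2)>\frac12$. The three cells are disjoint, so the three limit tangles are pairwise incomparable, and Theorem 12 applies.

## 5 Results for the fully connected graph

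Now let $G$ have the weights $\hat w_c(x,y)=\exp(-|x-y|^2/(2c^2))$, for any fixed $c>0$. Here Borell's theorem takes the place of Lemma 5. For a marginal $a$, put

$$Z_a=\Big(\frac{c^2}{c^2+2\sigma_a^2}\Big)^{d/2},\quad\varrho_a=\frac{\sigma_a^2}{c^2+\sigma_a^2},\quad s_a^2=\sigma_a^2\,\frac{c^2+\sigma_a^2}{c^2+2\sigma_a^2},\quad\hat\tau_a=r_a^2Z_aB_{\varrho_a}\big(\Phi^{-1}(\tfrac13)\big).$$

Let $\hat\gamma_a$ be the spherical Gaussian with mean $\mu_a$ and variance $s_a^2$. Completing the square shows that $\hat w_c(x,y)f_a(x)f_a(y)/Z_a$ is the density of two $\varrho_a$-correlated vectors with law $\hat\gamma_a$.

Let $\hat v_a$ be the density of $\hat\gamma_a$ divided by $f$. It is bounded because $s_a<\sigma_a$. Let $\hat{\mathcal T}_a(k)$ consist of the sets of order less than $kn^2$ that carry more than half of $\sum_i\hat v_a(x_i)$.

**Theorem 17.** *Consider any mixture, and let $0<k<\hat\tau_a$. Let $A$ be a Borel set with $\hat\gamma_a(A)>\frac12$ and $\int_A\int_{A^c}\hat w_c(x,y)f(x)f(y)\,dy\,dx<k$. With probability $1-e^{-\Omega(n)}$, the family $\hat{\mathcal T}_a(k)$ is a tangle of order $kn^2$ and contains $V_A$.*

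*Proof.* Take any sequence of data sets with $\nu_{[n]}\to\nu$, and sets $S$ with $\kappa(S)<kn^2$. Along a subsequence, $\nu_S\to u\nu$ with $0\le u\le1$. The share of the vote carried by $S$ tends to $p=\int u\,d\hat\gamma_a$. Since $\hat w_c$ is bounded and continuous, Borell's theorem gives

$$k\ge\iint\hat w_c(x,y)\,u(x)(1-u(y))\,d\nu(x)\,d\nu(y)\ge r_a^2Z_aB_{\varrho_a}(\Phi^{-1}(p)).$$

By (2), $B_\varrho(h)$ decreases in $|h|$, so $p\notin[\frac13,\frac23]$. Eventually, then, no set of order less than $kn^2$ has a share in $[\frac13,\frac23]$. This gives (T.1) and (T.2). Singletons have share $o(1)$, which gives (T.3).

So $\hat{\mathcal T}_a(k)$ is a tangle whenever $\nu_{[n]}$ lies in a suitable weak neighborhood of $\nu$. We may take this neighborhood to be defined by finitely many bounded continuous functions. By McDiarmid's inequality, it contains $\nu_{[n]}$ with probability $1-e^{-\Omega(n)}$. The membership of $V_A$ follows as in Theorem 11. ∎

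Consider two marginals with equal weights, $\sigma_1=\sigma_2=c=1$, and means at distance $\lambda$. Then $\varrho_a=\frac12$, $s_a^2=\frac23$ and $Z_a=Z=3^{-d/2}$. Since $|\Phi^{-1}(\frac13)|<0.431$, formula (2) gives

$$\hat\tau_a\ge\frac Z4\cdot\frac16\,e^{-\frac23\cdot0.431^2}>0.147\cdot\frac Z4.$$

Let $A$ be a half-space bounded by the bisector of the means. We have $\iint\hat w_c(x,y)f_1(x)f_2(y)=Ze^{-\lambda^2/6}$. So the double integral in Theorem 17 is at most

$$\frac Z4\Big(2B_{1/2}\Big(\frac\lambda{2s_a}\Big)+e^{-\lambda^2/6}\Big)\le\frac Z4\Big(\frac13e^{-3\lambda^2/16}+e^{-\lambda^2/6}\Big).$$

For $\lambda\ge3.6$, this is less than $0.145\cdot Z/4$. Hence, in every dimension, there are two incomparable tangles with probability $1-e^{-\Omega(n)}$.

## 6 Conclusion

At the scale $n^2\delta^{d+1}$, the tangles of the neighborhood graph are those of the perimeter with weight $f^2$. For aligned mixtures they are the modes of the density, so tangles separate two Gaussians of equal variance exactly when the density does.

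Three questions remain open. Our compactness arguments give no explicit values for the constants in (4), and such values would be needed for small data sets. For mixtures that are not aligned, Theorem 12 is exact, but we have only explicit lower bounds on the number of incomparable limit tangles. Finally, we have not determined the thresholds for a prescribed large $\delta$ or for the fully connected graph.
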